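\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cqfd}{\hfill $\square$\vspace{5mm}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Efficiency without asymptotics: all bivariate exponential models with an exactly chi-square likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian and inverse Gaussian models, the likelihood ratio statistic for the mean has a closed form and is exactly chi-square at every sample size. It has been known since the 1980s that no other one-parameter exponential model behaves in this way. We solve the problem in dimension two, with no assumption of smoothness, steepness or tail behavior. There are exactly four families of solutions. Three are assembled from Gaussian and inverse Gaussian components. The fourth, built on confocal ellipses, appears to be a new distribution. In all four, maximum likelihood estimation requires nothing beyond square roots, and there is an exact $F$ test when the precision is unknown. We also show that, in every dimension, the Gaussian shift is the only regular exponential model with an exactly chi-square likelihood ratio.
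\end{abstract}

{\it Keywords:} Exact tests, Exponential families, Inverse Gaussian distributions, Saddlepoint approximation, Wilks' theorem

{\it AMS subject classifications}: Primary 62E10; Secondary 62F03, 62H10

\section{Introduction.}

A positive random variable follows the \emph{inverse Gaussian} (IG) law with parameters $a,b>0$ if its density is
$$
f_{a,b}(x):=\sqrt{\frac b{2\pi}}\;x^{-3/2}e^{\sqrt{ab}-(ax+b/x)/2},\qquad x>0.
$$
This is the member of index $p=-1/2$ of the generalized inverse Gaussian (GIG) family. When $b$ is known, the likelihood ratio statistic for $a$ is $n(\sqrt a\,\bar X-\sqrt b)^2/\bar X$, and its null distribution is $\chi^2_1$ for every $n$ (Shuster 1968). When $b$ is unknown, there is an exact analysis of variance (Tweedie 1957).

Koudou and Ley (2014) looked for tests in GIG models that are both efficient and simple. They obtained tests with asymptotic guarantees, and singled out the IG sub-model for its explicit estimators and its resemblance to the Gaussian model. Their work suggests the question of how far this resemblance extends. Which models offer an efficient test whose limit law is already exact in finite samples?

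For one-parameter exponential models the answer is classical. Daniels (1980) and Bl\ae sild and Jensen (1985) proved that the saddlepoint approximation is exact, up to a constant, only for the Gaussian, IG and Gamma families. The constant equals one, and the likelihood ratio is exactly chi-square, only for the first two. Related characterizations are given by Harremo\"es (2018) and Bar-Lev and Hoessly (2026). In higher dimensions, Barndorff-Nielsen and Bl\ae sild (1983, 1988) built examples by successive conditioning. Kontsevich and Odesskii (2023) studied a formal version of the problem, with a free amplitude and no positivity requirement, and found many solutions, among them all hypersurfaces parameterized by quadratic forms. We know of no complete classification of the statistical models beyond dimension one.

Our main result, Theorem~\ref{main}, is the classification in dimension two. It assumes only that the likelihood ratio statistic is $\chi^2_2$ at one sample size. In particular it covers discrete models and models that are not steep, as several GIG sub-models are not. Successive conditioning turns out not to give all the solutions, and one of the four families seems not to have been considered before. In arbitrary dimension, Theorem~\ref{regular} shows that every non-Gaussian solution must share a feature of the IG model: its natural parameter space is not open.

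Section~\ref{sec:gen} contains the results that hold in every dimension. Section~\ref{sec:biv} states the classification and describes the steps leading to it. Section~\ref{sec:conf} presents the new distribution and the associated tests, and Section~\ref{sec:fut} lists what remains open. All proofs are in the Appendix.

\section{Exact likelihood ratio tests in general exponential models.}\label{sec:gen}

Let $\mu$ be a measure on $\R^d$ that is not concentrated on a hyperplane. Put $\psi(\theta):=\log\int e^{\theta'x}\mu(dx)$, and suppose that the interior $\Theta$ of $\{\psi<\infty\}$ is non-empty. We observe i.i.d.\ vectors $X_1,\ldots,X_n$ with law ${\rm P}_\theta(dx):=e^{\theta'x-\psi(\theta)}\mu(dx)$. The model is determined by its \emph{rate function}
$$
I(m):=\sup_{\theta}\,\{\theta'm-\psi(\theta)\},
$$
and adding an affine function to $I$ only relabels its members.

Write $M:=\nabla\psi(\Theta)$, and let $C$ be the interior of the convex hull of the support of $\mu$. We use the following standard facts (Rockafellar 1970, Barndorff-Nielsen 1978). One has $M\subset C$, and the model is called \emph{steep} if $M=C$. The function $I$ is convex and lower semicontinuous, and it is finite and differentiable on $C$. The map $\nabla\psi:\Theta\to M$ is an analytic diffeomorphism with inverse $\nabla I$. Define
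$$
D(m,\theta):=I(m)-\theta'm+\psi(\theta),\qquad J(m):=\sqrt{\det\nabla^2I(m)},
$$
the latter for $m\in M$. For $\theta\in\Theta$ the sets $\{D(\cdot,\theta)\le r\}$ are compact. The likelihood ratio statistic for the simple null hypothesis $\theta$ is
$$
W^{(n)}(\theta):=2nD(\bar X,\theta).
$$
We call the model \emph{exact} if there is one sample size $n$ such that $W^{(n)}(\theta)\sim\chi^2_d$ under ${\rm P}_\theta$ for every $\theta\in\Theta$. Let $\omega_d$ denote the volume of the unit ball of $\R^d$.

\begin{theor}\label{gen}
An exact model has the following properties.
\begin{itemize}
\item[(i)] There is a measure $\nu$, equal to $J(m)\,dm$ on $M$, such that
\begin{equation}\label{balls}
\nu\{m:D(m,\theta)\le r\}=\omega_d(2r)^{d/2},\qquad\theta\in\Theta,\ r>0.
\end{equation}
For every $n$, the law of $\bar X$ is $(n/2\pi)^{d/2}e^{-nD(m,\theta)}\nu(dm)$, and $W^{(n)}(\theta)\sim\chi^2_d$.
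\item[(ii)] The support of $\nu$ is the closure of $C$. The function $I$ is infinite outside $C$ and tends to infinity at every boundary point of $C$.
\item[(iii)] Some non-zero polynomial $P$ satisfies $P(m,I(m))=0$ on $C$. Any polynomial relation between $m$ and $I(m)$ that holds on a non-empty open subset of $M$ holds on all of $C$.
\end{itemize}
\end{theor}

By Part (iii), the maximum likelihood estimator $\nabla I(\bar X)$ of an exact model is an algebraic function of $\bar X$. The next result moves condition (\ref{balls}) from the sample space to the parameter space. It rests on Fourier inversion for stationary phase expansions, as in Kontsevich and Odesskii (2023, Remark 1.3).

\begin{Prop}\label{dual}
Let $\psi$ and $I$ be conjugate convex functions such that $\nabla\psi$ is an analytic diffeomorphism between open sets $\Theta$ and $M$. The following conditions are equivalent:
\begin{itemize}
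\item[{\rm (J)}] for each $\theta\in\Theta$ and all small $r>0$, $\int_{\{D(\cdot,\theta)\le r\}}J(m)\,dm=\omega_d(2r)^{d/2}$;
\item[{\rm (A)}] for each $m\in M$ and all small $r>0$, ${\rm vol}\{\theta:D(m,\theta)\le r\}=\omega_d(2r)^{d/2}J(m)$.
\end{itemize}
In particular, every exact model satisfies {\rm (A)}.
\end{Prop}

Condition (A) says that each small cap cut from the epigraph of $\psi$ has volume $2/(d+2)$ times base times height. For $d=1$ this is Archimedes' quadrature of the parabola. The Gaussian and IG cumulant functions are indeed arcs of parabolas, with a vertical and a horizontal axis respectively. The next theorem shows that, for regular models, only the vertical paraboloid is possible.

\begin{theor}\label{regular}
In any dimension, an exact model for which $\{\psi<\infty\}$ is open is a Gaussian shift model.
\end{theor}

\section{Classification of the exact bivariate models.}\label{sec:biv}

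From now on $d=2$ and $m=(x,y)'$.

\begin{theor}\label{main}
A bivariate model is exact if and only if, after an invertible affine transformation of the observations and up to an added affine function, its rate function is one of the following.
\begin{itemize}
\item[{\rm (E1)}] On $C=\R^2$, $I=(x^2+y^2)/2$.
\item[{\rm (E2)}] On $C=\{x>0\}$, with $\alpha,\beta\ge0$ and $\alpha+\beta>0$,
$$I=\frac1{2x}+\frac{y^2}{2(\alpha+\beta x)}.$$
\item[{\rm (E3)}] On $C=\{x>0,y>0\}$, with $\eta_j,w_j\ge0$, $\eta_j+w_j>0$ $(j=1,2)$ and $\eta_1+\eta_2>0$,
$$I=\frac{(\eta_1+w_1y)^2}{2x}+\frac{(\eta_2+w_2x)^2}{2y}.$$
\item[{\rm (E4)}] On $C=\{x>0\}$, with $\beta_1,\beta_2\ge0$, $\gamma\in\R$ and $(\beta_1-\beta_2,\gamma)\ne(0,0)$,
$$I=\frac1{8x}\left(\sqrt{(1+\beta_1x)^2+(y-\gamma x)^2}+\sqrt{(1+\beta_2x)^2+(y+\gamma x)^2}\right)^2.$$
\end{itemize}
Each of these functions is the rate function of a steep model. In that model, for every $n$, the density of $\bar X$ on $C$ is $(n/2\pi)J(m)e^{-nD(m,\theta)}$.
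\end{theor}

The last expression is the saddlepoint approximation. Conversely, suppose that it is the density of $\bar X$ for all $n$. Then $\int e^{-nD}J\,dm=2\pi/n$ for all $n$, which determines the law of $D(\bar X,\theta)$ and makes the model exact. Hence (E1)--(E4) are also the only bivariate models whose saddlepoint approximation is exact for all $n$ without renormalization.

In (E2), the first coordinate is IG and the second is conditionally Gaussian. In (E3) with $w_1w_2=0$, one coordinate is IG and the other is conditionally IG. These are constructions of the kind studied by Barndorff-Nielsen and Bl\ae sild. When $w_1w_2>0$ the dependence runs both ways; densities of that type arise as multivariate first passage laws (Chaumont and Marolleau 2020). The rate function (E4) is not rational, so no affine change reduces it to the others.

That the list is complete is proved in three steps.\vspace{4mm}

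\noindent\underline{Step 1: the log-likelihood is a ratio of quadratic forms}\vspace{2mm}

\begin{Prop}\label{quad}
For an exact bivariate model there are real quadratic forms $q_0,\ldots,q_3$ in $s=(s_0,s_1,s_2)$ such that, on some non-empty open subset of the real projective plane, $q_0>0$, the map $\theta(s):=(q_1,q_2)'/q_0$ is a diffeomorphism onto an open subset of $\Theta$, and $\psi(\theta(s))=q_3/q_0$.
\end{Prop}

\noindent The proof continues the area in (A) analytically to complex planes. This use of monodromy goes back to Newton's theorem on ovals (see Vassiliev 2015), and the role of surfaces with trivial vanishing cycles is known from Zak (1973). For $d=2$, (A) is a special case of the local polynomial integrability of Agranovsky (2020). Quadrics were conjectured there to be the only such surfaces, but the surfaces met here are in general quartics.\vspace{4mm}

\noindent\underline{Step 2: the denominator is degenerate}\vspace{2mm}

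\begin{Prop}\label{psd}
For every $m=(x,y)'\in C$, the form $Q_m:=I(m)q_0-xq_1-yq_2+q_3$ is positive semidefinite and singular. The form $q_0$ is positive semidefinite of rank one or two.
\end{Prop}

\noindent This step is global. It uses the fact that $\nu$ is a positive measure satisfying (\ref{balls}) for large $r$.\vspace{4mm}

\noindent\underline{Step 3: condition (A) is solved}\vspace{2mm}

\noindent With this parameterization, the area in (A) is a polynomial of degree two in $r$ whose leading coefficient must vanish. Rank one then leads to (E1)--(E3), and rank two adds (E4).

\section{The confocal distribution and its exact tests.}\label{sec:conf}

Let $R_1$ and $R_2$ be the two square roots in (E4), and put $R:=(R_1+R_2)/2$ and $c^2:=\gamma^2+(\beta_1-\beta_2)^2/4$. After adding a precision parameter $t>0$, we obtain the densities
\begin{equation}\label{conf}
\frac t{2\pi}\,\frac{R\sqrt{R^2-c^2x^2}}{x^2R_1R_2}\,
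\exp\left\{t\left(\theta_1x+\theta_2y-\frac{R^2}{2x}-\psi(\theta)\right)\right\},\qquad x>0,\ y\in\R.
\end{equation}
The member with mean $m_0$ has $\theta=\nabla I(m_0)$ and $\psi(\theta)=\theta'm_0-I(m_0)$, so no special function is involved. In the complex coordinate $z=(y+i)/x$, the level curves of $R/x$ are ellipses with foci $\gamma-i\beta_1$ and $-\gamma-i\beta_2$. We therefore call (\ref{conf}) the \emph{confocal} distribution. When the foci merge, it reduces to (E2) with $\alpha=0$.

One case can be checked by hand. Take $t=1$, $\beta_1=\beta_2=0$ and $\theta=((\gamma^2-a)/2,0)'$. Let $X\sim{\rm IG}(a,1)$ and $Z\mid X\sim\mathcal N(0,X)$, and set
$$Y:=Z\sqrt{1+\frac{\gamma^2X^2}{1+Z^2}}.$$
Then $R^2=1+Z^2+\gamma^2X^2$, and a change of variables shows that $(X,Y)$ has density (\ref{conf}). Moreover $2D=(\sqrt aX-1)^2/X+Z^2/X$ is a sum of two independent $\chi^2_1$ variables.

Tweedie's analysis of variance extends to all four families.

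\begin{Prop}\label{anova}
Let $I$ be one of {\rm (E1)--(E4)}, and let $X_1,\ldots,X_n$, $n\ge2$, be i.i.d.\ with density $(t/2\pi)Je^{-tD(\cdot,\theta)}$. Put $V:=\sum_iI(X_i)-nI(\bar X)$. Then $V$ is independent of $\bar X$, $2tV\sim\chi^2_{2n-2}$ and $2ntD(\bar X,\theta)\sim\chi^2_2$.
\end{Prop}

The maximum likelihood estimators are $\hat\theta=\nabla I(\bar X)$ and $\hat t=n/V$. The likelihood ratio test of $\mathcal H_0:\theta=\theta_0$ with $t$ unspecified is thus an $F$ test with $(2,2n-2)$ degrees of freedom. Its exact p-value is
$$
\left(1+\frac{nD(\bar X,\theta_0)}V\right)^{-(n-1)}.
$$
The shape constants appearing in $I$ are taken as known here.

\section{Future research.}\label{sec:fut}

Two questions are not settled by this paper. The first is the classification for $d\ge3$. The results of Section~\ref{sec:gen} still apply, but Step~1 uses a theorem specific to surfaces. The second is the classification of bivariate models in which $W^{(n)}(\theta)$ is a pivot whose law is not chi-square, as happens with Gamma components. Rate functions need not be algebraic in that case, so another method is required.

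\appendix
\section{Appendix.}

\noindent{\sc Proof of Theorem~\ref{gen}.} (i) Let the model be exact at sample size $n_0$, and define
$$\nu(dm):=(2\pi/n_0)^{d/2}e^{n_0D(m,\theta)}{\rm P}_\theta(\bar X\in dm).$$
This measure does not depend on $\theta$, and it is carried by $\{I<\infty\}$. The statement $W^{(n_0)}(\theta)\sim\chi^2_d$ is equivalent to (\ref{balls}). Integrating $e^{-tr}$ against (\ref{balls}) gives
\begin{equation}\label{lap}
(t/2\pi)^{d/2}\int e^{t(\theta'm-I(m))}\nu(dm)=e^{t\psi(\theta)},\qquad t>0,\ \theta\in\Theta.
\end{equation}
So $\nu_{t,\theta}:=(t/2\pi)^{d/2}e^{-tD(\cdot,\theta)}\nu$ is a probability measure under which $2tD\sim\chi^2_d$. By uniqueness of Laplace transforms, $\nu_{n,\theta}$ is the law of $\bar X$ for every $n$.

Let $m=\nabla\psi(\theta)$. As $r\to0$, the set in (\ref{balls}) is asymptotic to an ellipsoid centered at $m$ with volume $\omega_d(2r)^{d/2}/J(m)$. The derivative of $\nu$ along these sets thus equals $J(m)<\infty$ at every point of $M$. The differentiation theorem for measures gives $\nu=J\,dm$ on $M$.

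(ii) The laws of $X_1$ and $(X_1+X_2)/2$ are both equivalent to $\nu$. Their common support is therefore convex, and equals the closure of $C$.

Suppose that a supporting hyperplane $H$, with outer normal $v$, has positive mass. Let $\psi_H$ be the cumulant function of $\mu|_H$, fix $\theta\in\Theta$, and put $D_H(m):=I(m)-\theta'm+\psi_H(\theta)$. The event $\bar X\in H$ means that all observations lie in $H$, and it has probability $e^{n(\psi_H(\theta)-\psi(\theta))}$. Hence $\int_He^{-nD_H}d\nu=(2\pi/n)^{d/2}$ for all $n$. By uniqueness in the Hausdorff moment problem, $2nD_H(\bar X)$ is $\chi^2_d$ conditionally on $\bar X\in H$.

On the other hand, replacing $\vartheta$ by $\vartheta+\lambda v$ and letting $\lambda\to\infty$ shows that, for $m\in H$,
$$I(m)=\sup\{\vartheta'm-\psi_H(\vartheta):\psi(\vartheta)<\infty\}.$$
So $2nD_H(\bar X)$ is a likelihood ratio statistic, at an interior parameter value, in the model generated by $\mu|_H$. That model has dimension less than $d$, which contradicts Wilks' theorem as $n\to\infty$.

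Consequently, if $m\notin C$, there is a vector $v$ with $v'(x-m)<0$ for $\mu$-almost all $x$. Moving $\theta$ to infinity in the direction $v$ gives $I(m)=\infty$. Lower semicontinuity yields the behavior at the boundary.

(iii) By (\ref{lap}), the cumulant generating function of $t\,(m,D(m,\theta))$ under $\nu_{t,\theta}$ is
$$
(u,\lambda)\mapsto t(1-\lambda)\left\{\psi\left(\theta+\frac u{1-\lambda}\right)-\psi(\theta)\right\}-\frac d2\log(1-\lambda).
$$
It is affine in $t$. Moments of order $k$ of $(m,I(m))$ are therefore polynomials in $1/t$ of degree at most $k$. In particular, if $P$ has degree at most $N$, then $E(t):=\int P(m,I(m))^2d\nu_{t,\theta}$ is a polynomial in $1/t$ of degree at most $2N$.

Suppose that $P(m,I(m))=O(|m-m_0|^{2N+1})$ at $m_0=\nabla\psi(\theta)$. Near $m_0$ we have $D\ge{\rm const}\,|m-m_0|^2$. Away from $m_0$ we have $1+|m|+|I(m)|\le{\rm const}\,D$. Thus $P^2\le{\rm const}\,D^{2N+1}$ on $C$, and $E(t)=O(t^{-2N-1})$ as $t\to\infty$. This forces $E\equiv0$. By (ii) and the continuity of $I$, we get $P(m,I(m))=0$ on $C$, which proves the second assertion.

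The vanishing condition at $m_0$ consists of $\binom{2N+d}d$ linear equations in the $\binom{N+d+1}{d+1}$ coefficients of $P$. For large $N$ it has a non-zero solution, which proves the first assertion.\cqfd

\noindent{\sc Proof of Proposition~\ref{dual}.} By the analytic Morse lemma, the left-hand sides in (J) and (A) equal $r^{d/2}$ times a function analytic at $r=0$. So (J) and (A) respectively mean that all $b_k$ and all $a_k$ vanish in the Laplace expansions
\begin{align*}
(t/2\pi)^{d/2}\int e^{-tD(m,\theta)}J(m)\,dm&\sim1+\sum_{k\ge1}b_k(\theta)t^{-k},\\
(t/2\pi)^{d/2}\int e^{-tD(m,\theta)}\,d\theta&\sim J(m)+\sum_{k\ge1}a_k(m)t^{-k},
\end{align*}
where the integrals are smoothly cut off near the minimum. The same expansions hold, locally uniformly, for $t=\pm i\lambda$ with $\lambda\to\infty$ (H\"ormander 1990, Section 7.7).

Let $\chi$ be smooth, compactly supported in $\Theta$ and equal to one near $\theta_0$. Fourier inversion gives
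$$
1=\left(\frac\lambda{2\pi}\right)^d\int e^{-i\lambda(\psi(\theta_0)-\theta_0'm)}\left\{\int e^{i\lambda(\psi(\theta)-\theta'm)}\chi(\theta)\,d\theta\right\}dm.
$$
Outside a neighborhood of $\nabla\psi({\rm supp}\,\chi)$, the inner integral decays faster than any power of $\lambda(1+|m|)$. Inside this neighborhood we expand it, which yields
$$
1\sim\left(\frac{i\lambda}{2\pi}\right)^{d/2}\int e^{-i\lambda D(m,\theta_0)}\Big\{J(m)+\sum_{k\ge1}a_k(m)(-i\lambda)^{-k}\Big\}dm,
$$
the integral being cut off near $m_0=\nabla\psi(\theta_0)$. If $a_j\equiv b_j\equiv0$ for $1\le j<k$, the coefficient of $(i\lambda)^{-k}$ gives $b_k(\theta_0)+(-1)^ka_k(m_0)/J(m_0)=0$. The equivalence follows by induction on $k$.\cqfd

\noindent{\sc Proof of Theorem~\ref{regular}.} Fix $m\in M$. Since $\psi$ is infinite outside $\Theta$, the convex sets $\{D(m,\cdot)\le r\}$ are compact subsets of $\Theta$. Their volume is analytic in $r>0$, by polar coordinates and the implicit function theorem. Hence (A) holds for all $r$, and
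$$
\int e^{t(\theta'm-\psi(\theta))}d\theta=(2\pi/t)^{d/2}e^{tI(m)+B(m)},\qquad B:=\log J.
$$
It follows that $g_t(z):=(2\pi t)^{-d/2}J(m)^{-1}e^{-tD(m,z/t)}$ is a log-concave density. Its cumulants are the derivatives of $tI+B$ at $m$.

For log-concave densities $g$ on $\R^d$, the quantity $(\max g)^2\det{\rm Cov}(g)$ and the absolute skewness of every linear functional are bounded by constants depending only on $d$ (Lov\'asz and Vempala 2007, Section 5). The first bound shows that $\det(\nabla^2I+t^{-1}\nabla^2B)$ stays bounded as $t\to0$. The matrix $\nabla^2B$ is a limit of covariance matrices, hence positive semidefinite, so it vanishes. This is true at every $m\in M$.

The skewness in a direction $v$ is then $t^{-1/2}\partial_v^3I/(\partial_v^2I)^{3/2}$, and the second bound forces $\partial_v^3I=0$. So $I$ and $\psi$ are quadratic.\cqfd

\noindent{\sc Proof of Proposition~\ref{quad}.} Besides the Picard--Lefschetz formula (Lamotke 1981), we use two published results.
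\begin{itemize}
\item The monodromy representation on the rational homology of a smooth projective family over a smooth connected algebraic base is semisimple (Deligne 1971, Section 4.2).
\item An irreducible surface in complex $\PP^3$ with a two-dimensional family of reducible plane sections is either ruled or a Steiner surface, that is, the birational image of $\PP^2$ under four quadratic forms with no common zero. This is the Kronecker--Castelnuovo theorem (Castelnuovo 1894; see Mezzetti and Portelli 1997).
\end{itemize}
By Theorem~\ref{gen}(iii), the functions $I$, $J$ and $\psi$ are algebraic. Let $\Sigma\subset\PP^3$ be the irreducible complex surface containing the graph $\{(\theta,w):w=\psi(\theta)\}$. Since $\nabla^2\psi$ is invertible, the dual variety $\Sigma^*$ is a surface. The real tangent planes of the graph are Zariski dense in it.

Let $\pi:Y\to\Sigma$ be a resolution that is an isomorphism over the smooth locus. For planes $H$ in a Zariski open set $U$, the curves $Y_H:=\pi^{-1}(H)$ are smooth and connected. After shrinking $U$, these curves and their affine parts $Y_H^\circ$ form topologically locally trivial families.

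Choose a real tangent plane $H_0$ of the graph that is a general point of $\Sigma^*$. By biduality, $\Sigma^*$ is not the dual of a curve or of a point. So the only degeneration of these families at $H_0$ is the node at the point of contact.

The plane $H=\{w=m'\theta+p\}$, with $r=p+I(m)$ small and positive, cuts the graph along the oval $\delta=\{D(m,\cdot)=r\}$. For $H$ near $H_0$, this oval is the vanishing cycle of the node. A small loop around $\Sigma^*$ acts on the first homology of $Y_H^\circ$, and on that of $Y_H$, by
$$T\sigma=\sigma\pm\langle\sigma,\delta\rangle\delta,$$
where $\langle\cdot,\cdot\rangle$ is the intersection form. By (A),
$$
\Pi(H):=\oint_\delta\theta_1\,d\theta_2=2\pi J(m)\,(p+I(m)).
$$
This is a non-zero algebraic function of $H$, so it has finitely many branches. For any monodromy transformation $G$ and any integer $j$, the integral over $T^jG\delta$ is a branch of $\Pi$. It equals
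$$\oint_{G\delta}\theta_1\,d\theta_2\pm j\langle G\delta,\delta\rangle\Pi.$$
Hence $\langle G\delta,\delta\rangle=0$ for all $G$.

Let $L\subset H_1(Y_H;\mathbb Q)$ be the span of the classes $G\delta$, and let $L'$ be an invariant complement. For $\sigma\in L'$, the class $T\sigma-\sigma=\pm\langle\sigma,\delta\rangle\delta$ lies in $L\cap L'=\{0\}$. So $\delta$ is orthogonal to both $L$ and $L'$. The intersection form being non-degenerate, $\delta=0$ in $H_1(Y_H;\mathbb Q)$.

Thus $\delta$ separates $Y_H$, and the two branches of $Y_{H_0}$ at the node lie on different irreducible components. Since $\pi$ is an isomorphism near the node, $H_0\cap\Sigma$ is reducible. This holds for a Zariski dense set of tangent planes, hence for the general one, and the Kronecker--Castelnuovo theorem applies.

Suppose that $\Sigma$ is ruled. By strict convexity, a line of $\Sigma$ through a general point of the graph is not real, so its conjugate is a second such line. Then $\Sigma$ is doubly ruled, hence a quadric. Stereographic projection from a real point parameterizes it by real quadratic forms.

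Suppose that $\Sigma$ is a Steiner surface. The map $\PP^2\to\Sigma$ is finite and birational, so it is the normalization, and complex conjugation lifts to $\PP^2$. In suitable coordinates the lift is the usual conjugation. The ratios $q_j/q_0$ are then real. As the $q_j$ have no common factor, they are real up to a common constant.

In both cases, we restrict to a small piece of the graph over which the parameterization is an isomorphism, and change all signs if needed to make $q_0>0$.\cqfd

\noindent{\sc Proof of Proposition~\ref{psd}.} We have $Q_m(s)=q_0(s)D(m,\theta(s))$. For $m$ in a non-empty open subset of $M$, this function of $s$ has a non-degenerate minimum equal to zero, so $Q_m$ is positive semidefinite of rank two. By Theorem~\ref{gen}(iii), $\det Q_m=0$ on all of $C$.

The $q_j$ are linearly independent because $\Sigma$ is not a plane. The linear forms $\ell$ such that $\ell^2$ lies in their span therefore satisfy two independent quadratic equations. If there were infinitely many such forms up to scale, these two conics would share a line. In suitable coordinates the span would then contain $s_1^2$, $s_1s_2$ and $s_2^2$. So $\Sigma$ would be a quadric cone, contrary to $\det\nabla^2\psi>0$.

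Forms $Q_m$ with different $m$ are not proportional. Hence $F:=\{m\in C:{\rm rank}\,Q_m\le1\}$ is finite. The signature of $Q_m$ is constant on the connected set $C\setminus F$. By continuity, $Q_m$ is positive semidefinite throughout $C$.

Fix $\theta\in\Theta$ and $m_0=\nabla\psi(\theta)$. By Theorem~\ref{gen}(ii), $\{D(\cdot,\theta)\le r\}$ is a compact convex subset of $C$. So $m_0$ is a convex combination of points $m$ with $D(m,\theta)=r$. The same combination of the forms $Q_m$ equals $Q_{m_0}+rq_0$, which is therefore positive semidefinite. Letting $r\to\infty$ shows that $q_0$ is positive semidefinite.

It remains to exclude that $q_0$ is definite. In that case, $I(m)$ is the largest eigenvalue of $xq_1+yq_2-q_3$ relative to $q_0$. So $I$ is Lipschitz, $\Theta$ is bounded, and $I$ is analytic on $C\setminus F$.

Let $m\in C\setminus F$ and $\vartheta=\nabla I(m)$, so that $\psi(\vartheta)<\infty$. Approach $\vartheta$ along a segment in $\Theta$. By (\ref{balls}) and Fatou's lemma, $\nu\{D(\cdot,\vartheta)<r\}\le2\pi r$. The disc of radius $\varepsilon$ about $m$ therefore has $\nu$-mass $O(\varepsilon^2)$. Since $\nu$ has no atoms and is carried by $C$, it is absolutely continuous.

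Points of $C\setminus F$ where $\det\nabla^2I>0$ belong to $M$, because $\nabla I$ is open there. By analyticity the other points form a null set. So $\nu$ is carried by $M$, where its density is $J$. Now $\int_MJ^2\,dm={\rm area}(\Theta)<\infty$, while $\{D(\cdot,\theta)\le r\}$ has area $O(r^2)$ as $r\to\infty$. The Cauchy--Schwarz inequality, applied outside a large compact subset of $M$, gives $\nu\{D(\cdot,\theta)\le r\}=o(r)$. This contradicts (\ref{balls}).\cqfd

The proof of the classification needs one area computation. We write $e\wedge f$ for the determinant of two plane vectors.

\begin{lem}\label{area}
Fix $m\in M$. Suppose that, for $(\rho,u)$ near the origin,
$$
\theta(\rho,u)=\theta_0+\sqrt{1-\kappa u^2}\,(\rho e_1+ue_2)+\tfrac12\rho^2f_1+\rho uf_2+\tfrac12u^2f_3
$$
with $e_1\wedge e_2\ne0$, and that $D(m,\theta(\rho,u))=(k\rho^2+gu^2)/2$ with $k,g>0$. Then {\rm (A)} holds at $m$ if and only if
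\begin{equation}\label{crit}
\left(\frac{f_1}k-\frac{f_3}g\right)\wedge f_2=\frac{2\kappa}g\,e_1\wedge e_2.
\end{equation}
\end{lem}

\noindent{\sc Proof.} The signed area is $\frac12\oint\theta\wedge d\theta$ along the curve $\rho=\sqrt{2r/k}\cos\tau$, $u=\sqrt{2r/g}\sin\tau$. The cross terms between the odd and even parts of $\theta$ cancel under $\tau\mapsto\tau+\pi$. The odd part contributes
$$\frac{2\pi r}{\sqrt{kg}}\left(1-\frac{\kappa r}g\right)e_1\wedge e_2.$$
The even part is a constant plus $\frac r2(f_1/k-f_3/g)\cos2\tau+r(kg)^{-1/2}f_2\sin2\tau$. It contributes
$$\frac{\pi r^2}{\sqrt{kg}}\left(\frac{f_1}k-\frac{f_3}g\right)\wedge f_2.$$
The linear term of the unsigned area is always $2\pi J(m)r$. So (A) holds if and only if the coefficient of $r^2$ vanishes.\cqfd

\noindent{\sc Proof of Theorem~\ref{main}.} We first assume that the model is exact, and distinguish the two cases of Proposition~\ref{psd}. Below, $m_0$ is a point such that $\nabla I(m_0)$ lies in the open set of Proposition~\ref{quad}.\vspace{2mm}

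\emph{Rank one.} Take $q_0=s_0^2$ and set $s_0=1$. Choose affine coordinates $(\rho,u)$ in which $D(m_0,\theta)=(\rho^2+u^2)/2$. Lemma~\ref{area} with $\kappa=0$ gives $(f_1-f_3)\wedge f_2=0$. So the traceless parts of the quadratic terms of $\theta_1$ and $\theta_2$ are linearly dependent, and a rotation of $(\rho,u)$ makes $f_2=0$. Then $\psi=D(m_0,\theta)+\theta'm_0-I(m_0)$ has no term in $\rho u$ either. Hence
\begin{equation}\label{rk1}
\theta'm-\psi(\theta)=h+\rho\ell_1+u\ell_2-\tfrac12k_1\rho^2-\tfrac12k_2u^2,
\end{equation}
where $h,\ell_j,k_j$ are affine functions of $m$ and $k_j(m_0)=1$. By Proposition~\ref{psd}, the $k_j$ are non-negative, hence positive, on the open set $C$, and
\begin{equation}\label{sum}
I=h+\frac{\ell_1^2}{2k_1}+\frac{\ell_2^2}{2k_2}\quad\text{on }C.
\end{equation}
Since $I\to\infty$ at $\partial C$, we have $C=\{k_1>0,k_2>0\}$. If both $k_j$ are constant, we obtain (E1).

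Suppose that $\nabla k_1$ and $\nabla k_2$ span a line. Choose coordinates in which the $k_j$ depend only on $x$, and write $\ell_j=c_jy+\lambda_j(x)$. Here $(c_1,c_2)\ne0$, since $\nabla^2I(m_0)$ is invertible. For fixed $x$, the minimum of $I-h$ over $y$ is
$$\frac{(c_2\lambda_1-c_1\lambda_2)^2}{2K},\qquad K:=c_2^2k_1+c_1^2k_2.$$
If $K$ did not vanish on some boundary line of $C$, both the minimum and the minimizer would have finite limits there, which is impossible. So $K$ vanishes on $\partial C$, and $C$ is a half-plane, say $\{x>0\}$.

If $c_1c_2\ne0$, both $k_j$ are multiples of $x$. We then rescale to get $k_1=k_2$ and rotate $(\ell_1,\ell_2)$ to get $c_1=0$. After relabeling, we may thus assume in all cases that $c_1=0$, and so that $k_1$ is a multiple of $x$. Taking $\ell_2$ as the new $y$ and rescaling $x$ gives (E2).

Suppose finally that $\nabla k_1$ and $\nabla k_2$ are independent, and take $x=k_1$ and $y=k_2$. Subtracting a multiple of $k_j$ from $\ell_j$ changes only $h$. So we may write $\ell_1=\eta_1+w_1y$ and $\ell_2=\eta_2+w_2x$. Since $I\to\infty$ on the two open half-axes, $\ell_1$ has no zero with $y>0$ and $\ell_2$ has none with $x>0$. After changes of sign, this gives $\eta_j,w_j\ge0$ and $\eta_j+w_j>0$. Since $I\to\infty$ at the origin, $\eta_1+\eta_2>0$. This is (E3).\vspace{2mm}

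\emph{Rank two.} Take $q_0=s_1^2+s_2^2$ and $s=(\rho,\cos\varphi,\sin\varphi)$. Then
\begin{equation}\label{rk2}
\theta'm-\psi(\theta)=h-\tfrac12k\rho^2+\rho\re(\zeta e^{-i\varphi})-\tfrac14\re(\xi e^{-2i\varphi}),
\end{equation}
where $h,k$ are real affine functions of $m$, and $\zeta=\zeta_1+i\zeta_2$ and $\xi=\xi_1+i\xi_2$ are complex affine functions of $m$. The kernel of $Q_{m_0}$ is spanned by a vector with $q_0>0$, so $k(m_0)>0$. By Proposition~\ref{psd}, $k>0$ on $C$ and $I$ is the maximum of (\ref{rk2}) over $(\rho,\varphi)$, that is,
\begin{equation}\label{max}
I=h+\frac{|\zeta|^2+|\zeta^2-k\xi|}{4k}.
\end{equation}
As before, $C=\{k>0\}$.

Let $\Delta\in\mathbb C$ be the determinant of the coefficients of $(k,\zeta,\xi)$ in the basis $(1,x,y)$. For $v\in\mathbb C$, the substitution $\rho\mapsto\rho+\re(ve^{-i\varphi})$ replaces $(\zeta,\xi)$ by $(\zeta-vk,\ \xi-2v\zeta+v^2k)$, and leaves $\Delta$ unchanged. The substitution $\varphi\mapsto\varphi+\varphi_0$ multiplies $\Delta$ by $e^{-3i\varphi_0}$.

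Let $\varphi_0$ be the maximizing angle at $m_0$. After these two substitutions we may assume that $\zeta(m_0)=0$ and that the maximizer is $(0,0)$. Then $\xi(m_0)=-g$ with $g>0$. With $u=\sin\varphi$ and $k_0=k(m_0)$, we have $D(m_0,\theta)=(k_0\rho^2+gu^2)/2$. Taking the gradient of (\ref{rk2}) in $m$ shows that Lemma~\ref{area} applies with $\kappa=1$ and
$$
e_1=\nabla\zeta_1,\quad e_2=-\tfrac12\nabla\xi_2,\quad f_1=-\nabla k,\quad f_2=\nabla\zeta_2,\quad f_3=\nabla\xi_1.
$$
Condition (\ref{crit}) becomes
$$\nabla\zeta_1\wedge\nabla\xi_2+\nabla\zeta_2\wedge(\nabla\xi_1+g\nabla k/k_0)=0.$$
In the present coordinates the determinant of $(k,\zeta,\xi)$ is $k_0\nabla\zeta\wedge(\nabla\xi+g\nabla k/k_0)$, and the left-hand side above is its imaginary part divided by $k_0$. In the original coordinates, therefore,
\begin{equation}\label{delta}
\text{(A) holds at }m_0\iff\im(e^{-3i\varphi_0}\Delta)=0.
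\end{equation}
As $m_0$ varies, $\varphi_0$ fills an interval. Hence $\Delta=0$.

If $\zeta$ were a complex multiple of $k$, the Hessian of (\ref{max}) would be singular. So $\xi$ is a complex linear combination of $k$ and $\zeta$, and $\zeta^2-k\xi=(\zeta-z_1k)(\zeta-z_2k)$ for some $z_1,z_2\in\mathbb C$. Up to an affine function, (\ref{max}) becomes
\begin{equation}\label{foci}
I=\frac{(|\zeta-z_1k|+|\zeta-z_2k|)^2}{8k}.
\end{equation}
If $z_1=z_2$, this has the form (\ref{sum}), which was treated above. Assume that $z_1\ne z_2$.

The functions $k,\zeta_1,\zeta_2$ are linearly independent. Otherwise (\ref{foci}) would be homogeneous of degree one in at most two affine functions, and its Hessian would be singular. So $z=\zeta/k$ is a projective coordinate on $C$. Since $I$ is differentiable on $C$, this coordinate omits the values $z_1$ and $z_2$. In particular $k$ is not constant.

The constant function $1$ is a linear combination of $k,\zeta_1,\zeta_2$. After multiplying $\zeta$ by a unit complex number and adding a multiple of $k$, with the matching change of the $z_j$, we may therefore assume that $\zeta_2$ is a constant $\eta>0$ and that $\re(z_1+z_2)=0$. Replacing $(\zeta,k,z_j)$ by $(\zeta/\eta,k/\eta^2,\eta z_j)$ preserves (\ref{foci}) and makes $\eta=1$.

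With $x=k$ and $y=\zeta_1$, the coordinate $z=(y+i)/x$ covers the open upper half-plane. Hence $z_1=\gamma-i\beta_1$ and $z_2=-\gamma-i\beta_2$ with $\beta_1,\beta_2\ge0$. This is (E4).\vspace{2mm}

\emph{Sufficiency.} Each function in the list is convex and analytic on $C$, and tends to infinity at $\partial C$. For (E1)--(E3), the function $J$ equals respectively
$$
1,\qquad\frac1{x^{3/2}\sqrt{\alpha+\beta x}},\qquad\frac{\eta_1\eta_2+\eta_1w_2x+\eta_2w_1y}{(xy)^{3/2}}.
$$
For (E4), write $I=xf(z)$ with $f=S^2/2$, $S=(r_1+r_2)/2$ and $r_j=|z-z_j|$. Let $n_j$ be a unit vector orthogonal to $z-z_j$. Then
$$\nabla^2f=\nabla S\,\nabla S'+\frac S2\left(\frac{n_1n_1'}{r_1}+\frac{n_2n_2'}{r_2}\right),\qquad|\nabla S|^2=\frac{S^2-c^2}{r_1r_2},$$
which gives $\det\nabla^2f=S^2(S^2-c^2)/(r_1r_2)^2$. The map $m\mapsto z$ has Jacobian $x^{-3}$, so
$$J=x^{-2}\sqrt{\det\nabla^2f}=\frac{R\sqrt{R^2-c^2x^2}}{x^2R_1R_2}.$$
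This is positive because $z$ lies off the segment $[z_1,z_2]$. Thus $\nabla^2I$ is positive definite on $C$ in all four cases.

Extend $I$ by $+\infty$, let $\psi$ be its conjugate, and put $\Theta=\nabla I(C)$. In cases (E1)--(E3), $I$ is the maximum over $(\rho,u)$ of a right-hand side of the form (\ref{rk1}). In case (E4), it is the maximum of one of the form (\ref{rk2}), with $k=x$, $\zeta=y+i$ and $\xi=(z_1+z_2)\zeta-z_1z_2k$. The maximizer is non-degenerate, in the last case because $\zeta^2\ne k\xi$ on $C$. It is therefore locally analytic in $m$.

By the envelope theorem, $\nabla I(m)$ is the gradient in $m$ of that right-hand side at the maximizer. Since $\nabla^2I$ is invertible, (\ref{rk1}) or (\ref{rk2}) is a regular local parameterization of the graph of $\psi$. Condition (A) now follows from Lemma~\ref{area} with $\kappa=0$ and $f_2=0$ in the first three cases, and from (\ref{delta}) with $\Delta=0$ in the fourth.

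By Proposition~\ref{dual}, (J) holds. The sets $\{D(\cdot,\theta)\le r\}$ are compact convex subsets of $C$, so their $J\,dm$-measure is analytic in $r>0$. It therefore equals $2\pi r$ for all $r$, and (\ref{lap}) holds with $\nu=J\,dm$.

It follows that $\mu:=(2\pi)^{-1}Je^{-I}dm$ has cumulant function $\psi$ on $\Theta$. The mean map of $\mu$ is injective with values in $C$, and it already sends $\Theta$ onto $C$. So $\Theta$ is the whole interior of the parameter space, the model is steep, and its rate function is $I$. Finally, (\ref{lap}) identifies the density of $\bar X$, and (\ref{balls}) gives $W^{(n)}(\theta)\sim\chi^2_2$.\cqfd

\noindent{\sc Proof of Proposition~\ref{anova}.} By (\ref{lap}), $\bar X$ has density $(nt/2\pi)Je^{-ntD(\cdot,\theta)}$, so $2ntD(\bar X,\theta)\sim\chi^2_2$. The joint density of the sample is
$$(t/2\pi)^n\,e^{-tV-ntD(\bar X,\theta)}\prod_iJ(X_i).$$
Hence the conditional law of $V$ given $\bar X=m$ has the form $t^{n-1}e^{-tv}\Lambda_m(dv)$, where $\Lambda_m$ does not depend on $(t,\theta)$. For almost every $m$, this measure has mass one for all rational $t>0$. By uniqueness of Laplace transforms, $\Lambda_m(dv)=v^{n-2}dv/(n-2)!$ on $(0,\infty)$. So $V$ is independent of $\bar X$, and $2tV\sim\chi^2_{2n-2}$.\cqfd

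\noindent{\bf References}
\begin{enumerate}
\item[] Agranovsky, M. (2020). Locally polynomially integrable surfaces and finite stationary phase expansions. \emph{J. Anal. Math.} {\bf 141}, 23--47.
\item[] Bar-Lev, S. K. and Hoessly, L. (2026). Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.
\item[] Barndorff-Nielsen, O. E. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley, Chichester.
\item[] Barndorff-Nielsen, O. E. and Bl\ae sild, P. (1983). Reproductive exponential families. \emph{Ann. Statist.} {\bf 11}, 770--782.
\item[] Barndorff-Nielsen, O. E. and Bl\ae sild, P. (1988). Combination of reproductive models. \emph{Ann. Statist.} {\bf 16}, 323--341.
\item[] Bl\ae sild, P. and Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. \emph{Scand. J. Statist.} {\bf 12}, 193--202.
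\item[] Castelnuovo, G. (1894). Sulle superficie algebriche che ammettono un sistema doppiamente infinito di sezioni piane riduttibili. \emph{Rend. R. Accad. Lincei} (5) {\bf 3}, 22--25.
\item[] Chaumont, L. and Marolleau, M. (2020). Fluctuation theory for spectrally positive additive L\'evy fields. \emph{Electron. J. Probab.} {\bf 25}. arXiv:1912.10474.
\item[] Daniels, H. E. (1980). Exact saddlepoint approximations. \emph{Biometrika} {\bf 67}, 59--63.
\item[] Deligne, P. (1971). Th\'eorie de Hodge, II. \emph{Publ. Math. IH\'ES} {\bf 40}, 5--57.
\item[] Harremo\"es, P. (2018). Statistical inference and exact saddle point approximations. arXiv:1805.02234.
\item[] H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}. 2nd ed. Springer-Verlag, Berlin.
\item[] Kontsevich, M. and Odesskii, A. (2023). When the Fourier transform is one loop exact? arXiv:2306.02178.
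\item[] Koudou, A. E. and Ley, C. (2014). Efficiency combined with simplicity: new testing procedures for Generalized Inverse Gaussian models. \emph{TEST} {\bf 23}, 708--724.
\item[] Lamotke, K. (1981). The topology of complex projective varieties after S. Lefschetz. \emph{Topology} {\bf 20}, 15--51.
\item[] Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} {\bf 30}, 307--358.
\item[] Mezzetti, E. and Portelli, D. (1997). A tour through some classical theorems on algebraic surfaces. \emph{An. \c Stiin\c t. Univ. Ovidius Constan\c ta Ser. Mat.} {\bf 5}, 51--78.
\item[] Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item[] Shuster, J. (1968). On the inverse Gaussian distribution function. \emph{J. Amer. Statist. Assoc.} {\bf 63}, 1514--1516.
\item[] Tweedie, M. C. K. (1957). Statistical properties of inverse Gaussian distributions. I. \emph{Ann. Math. Statist.} {\bf 28}, 362--377.
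\item[] Vassiliev, V. A. (2015). Newton's lemma XXVIII on integrable ovals in higher dimensions and reflection groups. \emph{Bull. Lond. Math. Soc.} {\bf 47}, 290--300.
\item[] Zak, F. L. (1973). Surfaces with zero Lefschetz cycles. \emph{Math. Notes} {\bf 13}, 520--525.
\end{enumerate}

\end{document}
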